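# The optimal convergence ball of the Jarratt–Hermite method on the real line when L ≤ 2L₀

Claude

*Autonomous unpublished manuscript*

**Abstract** Argyros and George proved a ball convergence theorem for Jarratt's method followed by a Hermite interpolation step. We determine the best possible radius for real equations in terms of the center-Lipschitz constant $L_0$ and the Lipschitz constant $L$ of the first derivative, provided that $L_0\le L\le 2L_0$. For $L_0=L$ the radius is $0.7623\ldots/L$, which exceeds the optimal radius $2/(3L)$ of Newton's method. For real equations and any $L_0\le L$ we obtain a radius larger than $2/(2L_0+L)$. For real or complex equations, the center condition alone gives a cubic error bound on the ball of radius $1/(5L_0)$, whereas the earlier radius is at most $1/(6L_0)$. We also show that the order for analytic functions is in general seven, not eight.

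**Mathematics Subject Classification** 65H05 · 65D99

## 1 Introduction

Let $S$ be $\mathbb R$ or $\mathbb C$, let $D\subseteq S$ be convex, and let $F:D\to S$ be continuously differentiable. We consider the iterative computation of a simple solution $x^*$ of

$$F(x)=0. \tag{1.1}$$

A local convergence theorem provides a ball about $x^*$ in which every starting point is safe. We ask how large this ball can be for the method

$$
\begin{aligned}
y_n&=x_n-\frac23\frac{F(x_n)}{F'(x_n)},\\
z_n&=x_n-\frac{3F'(y_n)+F'(x_n)}{2\,(3F'(y_n)-F'(x_n))}\,\frac{F(x_n)}{F'(x_n)},\\
x_{n+1}&=z_n-A_n^{-1}F(z_n),
\end{aligned}\tag{1.2}
$$

where

$$A_n=2([x_n,z_n;F]-[x_n,y_n;F])+[y_n,z_n;F]+\frac{y_n-z_n}{y_n-x_n}\big([x_n,y_n;F]-F'(x_n)\big).$$

Here $[x,y;F]$ is the first divided difference, with $[x,x;F]=F'(x)$. The iteration stops if $x_n=x^*$. The first two substeps form Jarratt's fourth-order method [8], and $A_n$ is the derivative at $z_n$ of the cubic interpolant of $F$ with nodes $x_n,x_n,y_n,z_n$. Methods of this kind are studied in [9, 10].

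Argyros and George [2, Theorem 2.1] analysed (1.2) under the conditions

$$|F'(x^*)^{-1}(F'(x)-F'(x^*))|\le L_0|x-x^*|, \tag{1.3}$$

$$|F'(x^*)^{-1}(F'(x)-F'(y))|\le L|x-y|, \tag{1.4}$$

together with three conditions on divided differences and a bound $|F'(x^*)^{-1}F'(x)|\le M<3$. One may always take $L_0\le L$, and we do so. The second substep is displayed in [2] with a different factor, which gives that substep order two only. The proof there uses Jarratt's factor (see [2, (2.22), (2.25)]), so (1.2) is the method actually analysed. The displayed version is treated in Remark 2.4.

The radius in [2] is smaller than the radius

$$r_A=\frac{2}{2L_0+L}$$

known for Newton's method [1]. In fact it is at most $1/(6L_0)$, as Remark 2.4 shows. Similar analyses have been given for related methods [3, 4]. More recent work obtains convergence balls and orders for Jarratt-type methods from hypotheses on derivatives up to the third [5, 6].

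Optimal radii are classical for Newton's method. Under (1.4) the value is $2/(3L)$ [11, 13], and there are extensions to majorant conditions [7, 14]. A tight local estimate for a higher-order Newton method on univariate quartics appears in [12]. We know of no optimal radius for (1.2).

We find this radius for $S=\mathbb R$ and $L\le 2L_0$. The proof keeps the algebraic relations between the three substeps, which are lost when each substep is estimated separately. As in the optimality proofs for Newton's method [13, 14], the extremal function has a piecewise linear derivative. The obstruction there is a two-cycle, while here it is an extraneous fixed point. For $L>2L_0$, and for $S=\mathbb C$, we enlarge the ball of [2] but do not claim optimality.

Section 2 gives the theorems and their proofs, and Section 3 gives examples.

## 2 Local convergence for method (1.2)

Write $U(x,r)$ for the open ball in $S$ with center $x$ and radius $r$. We first introduce the functions and parameters that determine the radius. For $0<L_0\le L\le 2L_0$ put

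$$\kappa=\frac L{L_0},\qquad \theta=\frac{\kappa-1}{\kappa+1},\qquad p=1+2\theta .$$

Then $0\le\theta\le\frac13$ and $1\le p\le\min\{\kappa,\frac53\}$. For $s\in[\frac35,\frac34]$ let

$$v=1+3s,\qquad c=v(1-s),\qquad \bar q=\frac{4p-3c}{4(2p+3c)},$$

and define

$$
\begin{aligned}
H(s)={}&(1+s)\Big[(1+2\bar q)\big(p+c-\tfrac12v\bar q(1+s)\big)-\tfrac12p\bar q(7+\bar q)\Big]\\
&-(1+3\bar q+\bar q^2)\big[s(p+c)+\tfrac12pvs^2\big].
\end{aligned}\tag{2.1}
$$

The number $\bar q$ increases with $p$. At $s=\frac35$ we have $0<\bar q<\frac18$, so

$$H(\tfrac35)=1.12+0.496p-(2.016+5.712p)\bar q-(7.84+1.904p)\bar q^2>0.74-0.25p>0.$$

At $s=\frac34$ we have $\bar q\ge\frac{25}{284}$, so

$$H(\tfrac34)<0.82+0.09p-(3.9+7.6p)\bar q<0.$$

Let $\sigma$ be the smallest zero of $H$ in $(\frac35,\frac34)$, and set

$$\rho=\rho(\kappa)=\frac{1+3\sigma}{1+3\sigma+p}. \tag{2.2}$$

Then

$$\frac58<\frac{14}{14+5p}<\rho<\frac{13}{13+4p}<0.765,\qquad \kappa\rho+\rho<2,\qquad \kappa\rho<\frac43. \tag{2.3}$$

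The last two inequalities follow from $(\kappa+1)\rho<13(\kappa+1)^2/(25\kappa+9)<2$ for $1\le\kappa\le2$.

**Normalization of one step.** The following notation and identities apply for all values of $L_0$ and $L$. To study a step from $x\ne x^*$, put

$$f(t)=\frac{F(x^*+t(x-x^*))}{F'(x^*)(x-x^*)},\qquad |t|\le1 .$$

Method (1.2) is invariant under this change of variables. Now $f(0)=0$, $f'(0)=1$, and the step starts at $1$. Conditions (1.3) and (1.4) give, respectively,

$$|f'(t)-1|\le \ell|t|,\qquad |f'(t)-f'(u)|\le K|t-u| \tag{2.4}$$

for any $\ell\ge L_0|x-x^*|$ and $K\ge L|x-x^*|$. Denote the three points produced by $y,z,x_+$. We call the step *contracting* if it is well defined and $|y|,|z|,|x_+|<1$.

Suppose that the step from every $x\in U(x^*,r)\setminus\{x^*\}$ is contracting. Then the iteration converges to $x^*$ from every point of $U(x^*,r)$. Indeed, $|x_n-x^*|$ decreases to a limit. The iteration map is continuous on the punctured ball, so if the limit were positive, the step from a cluster point of $\{x_n\}$ would not be contracting.

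Put

$$a=f'(1),\quad b=f'(y),\quad m=f(1),\quad \tau=\frac ab,\quad P=[1,y;f],\quad Q=[y,z;f],$$

$$h=1-y,\qquad d=1-z,\qquad q=\frac{y-z}{h},\qquad \lambda=\frac q{1+q}.$$

The first two substeps say that

$$m=\tfrac32ah,\qquad d=(1+q)h,\qquad q=\frac{7\tau-3}{4(3-\tau)},\qquad \tau=\frac{3+12q}{7+4q}. \tag{2.5}$$

For $0<\tau<3$, the number $q$ increases with $\tau$ and exceeds $-\frac14$. Since $[1,z;f]=(1-\lambda)P+\lambda Q$, the last denominator in (1.2) is

$$A=(1+2\lambda)Q-2\lambda P+q(a-P). \tag{2.6}$$

Define $\Phi=dA+f(z)$, so that $1-x_+=\Phi/A$, and let

$$N=1+3q+q^2,\qquad \alpha=\frac{1+2q}N,\qquad \beta=\frac{(q^2+q+\frac32)\tau}{N},\qquad \gamma=\alpha+\beta .$$

Using $f(y)=h(\frac32a-P)$ and $f(z)=f(y)-qhQ$, we obtain the two identities

$$\Phi=hN(\alpha Q+\beta b-P), \tag{2.7}$$

$$q\Phi=-(1+2q)f(z)+(1+q)^3f(y)-\tfrac13q^2(7+q)m. \tag{2.8}$$

By (2.5), $\alpha,\beta,\gamma$ are functions of $q$. For $q\ge0$, the function $\alpha$ decreases from $1$, the function $q\alpha$ increases, and

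$$\gamma-\frac32=\frac{1+q(1.5-5.5q+6q^2)}{(7+4q)N}>0. \tag{2.9}$$

On $[0,0.3]$ the logarithmic derivative of this numerator is at most $\frac32$, and that of the denominator exceeds $\frac32$. Hence $\gamma$ decreases on $[0,0.3]$.

Finally, suppose that $S=\mathbb R$, $\ell<1$, $0<\tau<3$ and $|y|,|z|<1$. Then $f(z)$ has the sign of $z$, and the step is contracting if

$$z<0\ \text{ and }\ \Phi>0,\qquad\text{or}\qquad z\ge0\ \text{ and }\ (1+z)A>f(z). \tag{2.10}$$

Either alternative gives $A>0$. The first gives $z<x_+<1$, and the second gives $-1<x_+\le z$.

We can now state the main result.

**Theorem 2.1** *Let $S=\mathbb R$ and $0<L_0\le L\le 2L_0$, and define $\rho$ by (2.2). Let $F(x^*)=0\ne F'(x^*)$, and suppose that (1.3) and (1.4) hold on a ball $U(x^*,r)\subseteq D$ with $r\le\rho/L_0$. Then, for every $x_0\in U(x^*,r)$, method (1.2) is well defined and converges to $x^*$. As long as $x_n\ne x^*$,*

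$$\max\{|y_n-x^*|,\ |z_n-x^*|,\ |x_{n+1}-x^*|\}<|x_n-x^*|. \tag{2.11}$$

*The radius $\rho/L_0$ is best possible for every such pair $L_0,L$. There is a strictly increasing $F$, satisfying (1.3) and (1.4) on all of $\mathbb R$, for which $x^*+\rho/L_0$ is a fixed point of the iteration.*

*Proof* We use (2.4) with $\ell=\rho$ and $K=\kappa\rho$. Put $k=p\rho/2$. Then $\rho/2\le k<\rho$ and $k\le K/2$. By (2.3), $K<\frac43$ and $K+\rho<2$.

*Step 1: an integral estimate.* Write $f(t)/t=\int_0^1f'(ut)\,du$. Compare the integrand with $1$ on $[0,\theta]$ and with $f'(t)$ on $[\theta,1]$. Since $\theta^2+\kappa(1-\theta)^2=1$, we obtain

$$\Big|\frac{f(t)}t-\theta-(1-\theta)f'(t)\Big|\le\frac\rho2|t|,\qquad\text{and hence}\qquad |f(t)-tf'(t)|\le kt^2. \tag{2.12}$$

*Step 2: the extremal function.* Put $a_*=1-\rho$, $b_*=1-\rho\sigma$ and $h_*=1+\sigma$. With $v$ and $c$ evaluated at $\sigma$,

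$$(a_*,\,b_*,\,\rho,\,k)=\frac{(p,\ p+c,\ v,\ pv/2)}{v+p}.$$

Since $\frac{13}{16}<c<\frac{28}{25}$, the ratio $\tau_*=a_*/b_*=p/(p+c)$ lies in $(\frac37,\frac45)$. It corresponds under (2.5) to $q_*=\bar q(\sigma)\in(0,0.3)$. The equation $H(\sigma)=0$ becomes

$$h_*(1+2q_*)\big(b_*-\tfrac12\rho q_*h_*\big)-\tfrac12q_*(7+q_*)a_*h_*-N(q_*)(\sigma b_*+k\sigma^2)=0. \tag{2.13}$$

We claim that

$$(1+q_*)h_*<2. \tag{2.14}$$

Otherwise $q_*h_*\ge1-\sigma$, so $q_*>\frac17$ and $\tau_*>\frac35$. We then have

$$\frac{\rho h_*}{2b_*}\ge0.8,\qquad \frac72\tau_*\ge2.1,\qquad \sigma+\frac{k\sigma^2}{b_*}\ge\sigma+0.84\sigma^2\ge\frac{h_*}2 .$$

Dividing (2.13) by $b_*$ gives

$$0\le 1-0.84\sigma^2+(2-0.8-2.1-1.5)q_*h_*\le1-0.84\sigma^2-2.4(1-\sigma).$$

The last expression increases with $\sigma$ and is negative at $\frac34$. This contradiction proves (2.14).

Now let $f(0)=0$, and let $f'$ be the continuous piecewise linear function, constant outside $[-1,1]$, with vertices

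$$(-1,1-\rho),\quad(-\sigma,1-\rho\sigma),\quad(-\theta\sigma,1+\rho\theta\sigma),\quad(0,1),\quad(\theta,1+\rho\theta),\quad(1,1-\rho).$$

Its nonzero slopes have modulus $\rho$ or $K$. It is positive and satisfies (2.4) on $\mathbb R$. Integration gives $m=a_*+k=\frac32a_*h_*$ and $-f(-\sigma)=\sigma b_*+k\sigma^2$. Thus $y=-\sigma$, $b=b_*$ and $q=q_*$.

By (2.14), $-1<z<-\sigma$, so $Q=b_*-\rho q_*h_*/2$. Formula (2.7) shows that $\Phi$ is the left side of (2.13). Therefore $\Phi=0$, $A=-f(z)/d>0$, and $x_+=1$. The function $F(x)=(\rho/L_0)f(L_0x/\rho)$, with $x^*=0$, proves the optimality assertion.

It remains to show that, for every admissible $F$, the step from any $x\in U(x^*,r)\setminus\{x^*\}$ is contracting. For such a step,

$$a>1-\rho,\qquad m\ge1-\rho/2>0.617,\qquad h>0.$$

*Step 3: the case $y<0$.* Write $y=-s$. From $m=\frac32a(1+s)$ and the first inequality in (2.12),

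$$a\le\bar a(s):=\frac{p-1+\rho}{p+3s}.$$

Since $\bar a(\sigma)=1-\rho<a$, we have $s<\sigma$. Also $\bar a(0)=1-1/(1+3\sigma+p)<0.8$, so $\bar a(s)<0.8p/(p+3s)$.

Let $u(s)=(p+3s)(1-\rho s)$. Since $b\ge1-\rho s$, we have $0<\tau\le(p-1+\rho)/u(s)$. Concavity of $u$ gives $\tau\le\max\{\bar a(0),\tau_*\}<0.8$, and hence $q<0.3$. Moreover,

$$u(s)-u(\sigma)=3\rho(\sigma-s)\Big(s+\sigma-\frac1\rho+\frac p3\Big),\qquad \frac1\rho-\frac p3<1+\frac p{42}<\frac49+\frac35 .$$

Thus $q\le q_*$ whenever $s\ge\frac49$, and then $d<2$ by (2.14). If $s\le\frac49$, then $d<1.3\cdot\frac{13}9<2$. So $|z|<1$ in both cases.

Assume for the rest of this step that $q\ge0$. Then

$$Q\ge1-\rho s-\tfrac12\rho qh,\qquad P\le\tfrac32\bar a(s)+\frac{sb+ks^2}{h}.$$

Insert these bounds in (2.7). The resulting coefficient of $b$ is positive, because $\beta=\gamma-\alpha>\frac12>s/h$. We may therefore replace $b$ by $1-\rho s$, which gives

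$$\frac{\Phi}{hN}\ge G(s,q):=\gamma(q)(1-\rho s)-\frac\rho2q\alpha(q)(1+s)-\frac32\bar a(s)-\frac{s-(\rho-k)s^2}{1+s}.$$

The function $G$ decreases in $q\in[0,0.3]$, and (2.13) says that $G(\sigma,q_*)=0$.

The last fraction in $G$ increases on $[0,\frac34]$, since $(\rho-k)(2s+s^2)<1$ there. Consequently, for $s\ge\frac49$,

$$\frac{\partial G}{\partial s}\le-\frac32\rho+\frac{3.6p}{(p+3s)^2}\le-\frac{15}{16}+\frac{0.3}s<0 .$$

Hence $G(s,q)\ge G(s,q_*)>0$ for $\frac49\le s<\sigma$.

For $s\le\frac49$, use $q\le0.3$ and bound $s/(1+s)$ by its tangent at $\frac49$. This gives

$$G(s,q)\ge1.568(1-\rho s)-0.121\rho(1+s)-\frac{1.2p}{p+3s}-\frac{16+81s}{169}.$$

The right side is concave in $s$ and exceeds $0.18$ at $s=0$. By (2.3), its value at $s=\frac49$ is at least

$$1.26-\frac{11.34}{13+4p}-\frac{3.6p}{3p+4}.$$

This expression decreases for $p\in[1,\frac53]$ and exceeds $0.016$ at $p=\frac53$. So $\Phi>0$, and (2.10) holds.

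*Step 4: bounds when $y\ge0$.* Compare $f'$ with $b$ on the first two thirds of $[y,1]$, and with $a$ on the last third. We get

$$P\le\frac{a+2b}3+\frac5{18}Kh. \tag{2.15}$$

We claim that

$$0<\tau\le2,\qquad h(7\tau+2)\le\tfrac{25}3. \tag{2.16}$$

If $h\le\frac12$, then $b\ge1-\rho+\rho h\ge(2-\rho)h>Kh$. So $a\le b+Kh<2b$, and both claims follow.

If $h\ge\frac12$, then $b\ge1-\rho/2>K/2$ and $y^2+h^2\le h$. Hence

$$\tfrac32ah=m\le b+\tfrac12K(y^2+h^2)\le b(1+h),$$

which gives $\tau\le2$. We also have

$$K\big(\tfrac12y^2+\tfrac5{18}h^2\big)\le\tfrac7{18}(1-\rho y)\le\tfrac7{18}b.$$

The first of these inequalities holds at $y=0$ and $y=\frac12$, and therefore between them by convexity. Now $m=f(y)+hP$, together with (2.12) and (2.15), gives

$$\tfrac32\tau h\le y+\tfrac13h(\tau+2)+\tfrac7{18}.$$

This completes the proof of (2.16).

It follows that $q\le\frac{11}4$ and

$$d\le\min\Big\{1+q,\ \frac{25(1+q)(7+4q)}{3(35+92q)}\Big\}. \tag{2.17}$$

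The second function in the minimum is convex for $q\ge0$. At $q=\frac37,\frac34,\frac32,2,\frac{11}4$ it is less than $1.394,\ 1.403,\ 1.566,\ 1.713,\ 1.954$, respectively. In particular $|z|<1$, and $d\le\frac{10}7$ when $q\le\frac34$.

*Step 5: the case $z<0\le y$.* Put $w=-z=d-1$. Here $q>0$ and $y<\lambda$.

First let $q\le\frac34$. Then $y,w\le\frac37$, so $Q\ge1-\frac3{14}\rho>0.836$. A calculation gives

$$\frac3{16}-\Big(\frac{\tau+2}3-\beta\Big)=\frac{292q(q-0.6)^2+9.4q^2-8.12q+7}{48(7+4q)N}>0 .$$

By (2.7), (2.15) and $b\le1+0.765(1-h)$,

$$\frac\Phi{hN}\ge0.836\alpha-\frac3{16}b-\frac{10}{27}h\ge0.836\alpha-0.331-0.227h .$$

For $q\le\frac12$ we have $\alpha\ge\frac8{11}$ and $h\le1$. For $\frac12\le q\le\frac34$ we have $\alpha\ge\frac{40}{61}$ and, by (2.16), $h\le\frac{25}{27}$. The lower bound is positive in both cases.

Next let $\frac34\le q\le\frac{11}4$. By (2.15),

$$m\le f(y)+\tfrac29\big(1+\tfrac2\tau\big)m+\tfrac{10}{27}h^2.$$

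Solving for $m$ and using (2.8), we get

$$q\Phi\ge(1+2q)|f(z)|+\big((1+q)^3-E\big)f(y)-\tfrac{10}{27}Eh^2,\qquad E=\frac{9q^2(7+q)(1+4q)}{68q-7}.$$

On the present range of $q$,

$$(1+q)^3-E-\tfrac23(1+2q)=\frac{96q^2(q-1)^2+33q-7-8q^2}{3(68q-7)}>0 .$$

We also have $q(1+q)h^2=(y+w)(1+w)$ and $|f(t)|\ge|t|(1-0.3825|t|)$. Therefore

$$\frac{q\Phi}{1+2q}\ge J(y,w):=w(1-0.3825w)+y\big(\tfrac23-0.255y\big)-\varepsilon(1+w)(y+w)$$

for any constant

$$\varepsilon\ge\frac{10}3\cdot\frac q{68q-7}\cdot\frac{(1+4q)(7+q)}{(1+q)(1+2q)} .$$

Both factors involving $q$ decrease for $q\ge\frac34$. Together with $y<\lambda$ and (2.17), this justifies the following choices of $\varepsilon$ and the bounds $y\le\bar y$, $w\le\bar w$.

| range of $q$ | $\varepsilon$ | $\bar y$ | $\bar w$ | $J(\bar y,0)$ | $J(0,\bar w)$ | $J(\bar y,\bar w)$ |
|---|---|---|---|---|---|---|
| $[3/4,3/2]$ | $0.403$ | $3/5$ | $0.566$ | $>0.06$ | $>0.08$ | $>0.01$ |
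| $[3/2,2]$ | $0.314$ | $2/3$ | $0.713$ | $>0.12$ | $>0.13$ | $>0.10$ |
| $[2,11/4]$ | $0.280$ | $11/15$ | $0.954$ | $>0.14$ | $>0.08$ | $>0.03$ |

The function $J$ is concave in each variable separately, and $J(0,0)=0$. Since $w>0$, the table shows that $J(y,w)>0$. Thus $\Phi>0$.

*Step 6: the case $0\le z\le y$.* We have $m\ge\frac35a$. This is clear if $a\le1$. If $a\ge1$, it follows from the bound $m\ge(1-\theta)(a-1)+1-\rho/2$ given by (2.12). Hence $h\ge\frac25$ and $\lambda\le y\le\frac35$.

If $q=0$, then $A=f'(z)$. If $q>0$, then (2.6) has the Peano kernel form

$$A-f'(z)=\int_z^1\omega(t)f''(t)\,dt,$$

where $|f''|\le K$ almost everywhere. The kernel $\omega$ is linear on $[z,y]$ and on $[y,1]$, with $\omega(z)=1$, $\omega(y)=-2\lambda$ and $\omega(1)=q$. Thus

$$\int_z^1|\omega|=\frac{4\lambda d}{3+4\lambda(1-\lambda)}=\lambda d+\frac{\lambda(1-2\lambda)^2d}{3+4\lambda(1-\lambda)}\le y-z+\frac2{81}\le\frac58-z .$$

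In either case, (2.12) yields

$$(1+z)A-f(z)\ge f'(z)-kz^2-K(1+z)\big(\tfrac58-z\big)\ge\tfrac16-0.265z+\tfrac23z^2>0 .$$

*Step 7: the case $y<z$.* Now $-\frac14<q<0$, $-\frac13<\lambda<0$ and $a<\frac37b$. Steps 3 and 4 have shown that $-\sigma<y<z<1$.

If $y\le0$, then $P\ge\frac32a$ and $P\ge1-\rho/2$. If $y>0$, then

$$0.617<m<\tfrac9{14}(1+\rho y)(1-y)$$

forces $y<\frac15$, and so $a<\frac12<1-\frac35\rho\le P$. In both cases $y<\frac15$ and $P>\max\{a,\frac12\}$. By (2.6),

$$A\ge(1-2|\lambda|)Q+2|\lambda|P\ge\min\{P,Q\}.$$

Suppose that $z\ge0$. Then $\frac34h<d\le1$ gives $y>-\frac13$ and $z<\frac25$. Hence $Q>\frac12$, and $A>\frac12>f(z)$.

Suppose that $z<0$, and write $z=-w$, $y=-s$. Since $|f(z)|<1+\rho/2<3m$,

$$dP\ge\tfrac34(m+|f(y)|)\ge\tfrac34(m+|f(z)|)>|f(z)|.$$

Moreover $[0,z;f]\le Q+Ks/2$. As $w<s<\frac34$, this gives

$$dQ-|f(z)|\ge Q-\tfrac12Ksw\ge1-0.765s-\tfrac23s^2>0 .$$

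Hence $\Phi=dA-|f(z)|>0$.

We have verified (2.10) in every case. So every step is contracting, and the theorem follows. □

The next theorem uses the center condition alone.

**Theorem 2.2** *Let $F$ be continuously differentiable, with $F(x^*)=0\neq F'(x^*)$. Suppose that (1.3) holds on $U(x^*,r)\subseteq D$, and let $x_0\in U(x^*,r)$.*

*(a) Let $S=\mathbb R$ or $\mathbb C$, and $r\le1/(5L_0)$. Then method (1.2) is well defined and converges to $x^*$. With $e_n=|x_n-x^*|$,*

$$|y_n-x^*|\le\tfrac12e_n,\qquad |z_n-x^*|\le\tfrac74L_0e_n^2,\qquad e_{n+1}\le18L_0^2e_n^3. \tag{2.18}$$

*If $S=\mathbb C$, then also $e_{n+1}\le18L_0^2r^{-4}e_n^7$.*

*(b) Let $S=\mathbb R$ and $r\le3/(8L_0)$. Then method (1.2) is well defined, satisfies (2.11), and converges to $x^*$.*

*Proof* (a) Take $\ell=L_0|x-x^*|<\frac15$. Then $|a-1|\le\ell$ and $|m-1|\le\ell/2$. Since $2\operatorname{Re}a\ge|a|^2+\frac{24}{25}$ and $|a|\le\frac65$,

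$$|3a-2|^2\le3|a|^2-\tfrac{44}{25}\le\big(\tfrac32|a|-\tfrac15\big)^2 .$$

Thus $|y|=|3a-2m|/(3|a|)\le\frac12$. It follows that $|b-1|\le\ell/2$, $|a-b|\le\frac32\ell$ and $|3b-a|\ge\frac32$.

Put $W=(a+3b)/4$, so that $|W-1|\le\frac58\ell$. We have

$$z=1-\frac mB,\qquad B=W-\frac{9(a-b)^2}{16W},\qquad q=\frac12+\frac{9(a-b)}{4(3b-a)},\qquad \lambda=\frac13+\frac{a-b}{2W}.$$

These formulas give

$$|B-1|\le0.92\ell,\qquad |q|\le0.95,\qquad|\lambda|\le0.505. \tag{2.19}$$

Hence $|z|\le1.42\ell/0.816\le\frac74\ell$. Next, $|Q-1|\le0.425\ell$ and $|P-1|\le0.75\ell$. By (2.6),

$$|A-1|\le(2.01\cdot0.425+1.96\cdot0.75+0.95)\ell\le3.3\ell\le0.66.$$

Consequently

$$|x_+|=|z|\,\frac{|A-[0,z;f]|}{|A|}\le\frac{1.75\,(3.3+0.175)}{0.34}\,\ell^2\le18\ell^2\le0.72 .$$

This proves (2.18) and convergence.

If $S=\mathbb C$, then $F$ is holomorphic. The iteration map is holomorphic on the punctured ball, and by (2.18) it extends holomorphically to $x^*$. Jarratt's method has order four at a simple zero of an analytic function [8], so $z_n-x^*=O(e_n^4)$. The interpolation error formula gives

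$$F'(z_n)-A_n=[x_n,x_n,y_n,z_n,z_n;F]\,(z_n-x_n)^2(z_n-y_n)=O(e_n^3). \tag{2.20}$$

Hence the iteration map minus $x^*$ vanishes to order at least seven at $x^*$. Its modulus is at most $18L_0^2r^3$ on the ball, so the Schwarz lemma gives the last estimate in (a).

(b) Take $\ell=\frac38$. Then $\frac58\le a\le\frac{11}8$ and $\frac{13}{16}\le m\le\frac{19}{16}$. We obtain successively

$$-\tfrac4{15}\le y\le\tfrac{20}{33},\qquad |b-1|\le\tfrac5{22},\qquad \tfrac37<\tau<\tfrac95,\qquad 0<q<2.$$

Also $P\le1.302$. In the formula $d=m\big(\frac1{2a}+\frac1{3b-a}\big)$, use $b\ge\frac{17}{22}$ and convexity in $a$. This gives $d<1.7$, so $-0.7<z<y$. It remains to check (2.10).

Let $z<0$. If $y\le0$, then $\min\{Q,b\}>0.81$ and $P\le1.1875$. If $0<y\le0.4$, then $\min\{Q,b\}\ge0.85$ and $P\le1.2625$. In both cases (2.7) and (2.9) give $\Phi>0$.

For $y>0.4$, put $V=f(y)/h$. Then $V\ge y(1-\frac3{16}y)/(1-y)$ and $Q>0.86$. Since $a=\frac23(P+V)$, formula (2.7) becomes

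$$3\Phi/h=(3+6q)Q+(2q^2+2q+3)V-q(7+q)P .$$

If $y\le0.45$, then $V\ge0.61$, $P\le1.272$, and $b\ge0.83125$ gives $q<1.6$. Thus $3\Phi/h\ge4.41-2.524q-0.052q^2>0$. If $y\ge0.45$, then $V\ge0.749$, and $3\Phi/h\ge4.82-2.46q+0.19q^2>0$ because $q<2$.

Let $z\ge0$. Then $f(y)\ge qhQ$, so $a\ge\frac23(P+qQ)$. Since $h\ge\frac{13}{33}$,

$$Q\ge1-\tfrac38y+\tfrac3{16}qh\ge0.772+0.073q .$$

By (2.6),

$$
\begin{aligned}
(1+q)A&\ge\big(1+3q+\tfrac23q^2(1+q)\big)Q-\tfrac13q(7+q)P\\
&\ge0.772-0.65q+0.29q^2+0.56q^3>\tfrac12 .
\end{aligned}
$$

The last inequality uses $q^2\ge q-\frac14$ and $q^3\ge\frac34q-\frac14$. On the other hand, $f(z)\le1.114z$ and $1+q\le\frac{33}{13}(1-z)$. Therefore

$$\frac{(1+q)f(z)}{1+z}\le\frac{33}{13}\cdot1.114\cdot\frac{z(1-z)}{1+z}\le\frac{33}{13}\cdot1.114\,(3-2\sqrt2)<\frac12 .$$

This proves (2.10). □

**Corollary 2.3** *Let $S=\mathbb R$, $0<L_0\le L$ and $F(x^*)=0\ne F'(x^*)$. Put*

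$$R=\begin{cases}\rho(L/L_0)/L_0,& L\le2L_0,\\[2pt] \max\{2\rho(2)/L,\ 3/(8L_0)\},& L>2L_0.\end{cases}$$

*If (1.3) and (1.4) hold on $U(x^*,R)\subseteq D$, then method (1.2) converges to $x^*$ from every point of this ball. Moreover, $R>r_A$.*

*Proof* For $L\le2L_0$, apply Theorem 2.1. By (2.3) and $p\le\kappa$, we have $\rho>14/(14+5\kappa)>2/(2+\kappa)$.

For $L>2L_0$, apply either Theorem 2.1 with $L/2$ in place of $L_0$, or Theorem 2.2(b). If $L\le\frac{10}3L_0$, then $2\rho(2)/L>5/(4L)\ge r_A$. Otherwise $3/(8L_0)>r_A$. □

**Remark 2.4**

1. *Comparison with [2].* In the notation of that paper, $M\ge1$, $g_1\ge\frac13$, $g_0(t)\ge3L_0t$ and $g_3\ge2g_2$. Its error factor therefore satisfies
$$g_3(t)\ge\frac t{1-L_0t}\Big(L+\frac{2L_0}{1-3L_0t}\Big)\ge\frac{3L_0t}{1-3L_0t}.$$
Since $g_3<1$ is required there, the radius in [2] is at most $1/(6L_0)$. On that ball, $18L_0^2t^2\le g_3(t)$. Thus Theorem 2.2(a) improves both the radius and the bound on $|x_{n+1}-x^*|$, in both fields and with fewer hypotheses. Where Theorem 2.1 applies, the radius is larger by a factor of more than $15/4$.

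2. *The version displayed in [2].* Its second substep has the factor $(2a+b)/(a+2b)$. With $W=(2a+b)/3$, one has $z=1-m/B$ and
$$B=W-\frac{(a-b)^2}{9W},\qquad q=\frac12+\frac{3(a-b)}{2(a+2b)},\qquad\lambda=\frac13+\frac{2(a-b)}{9W}.$$
The bounds (2.19) remain true. So convergence and (2.18) also hold for that version when $r\le1/(5L_0)$. Our other results concern (1.2) only.

3. *The exponent three is best possible* in a real error bound whose constant depends only on $L_0$ and $L$. Take $f'(t)=1+\ell\max\{t-\frac13,0\}$. As $\ell\to0$, we find $z=-\ell/18+O(\ell^2)$ and $A=1-\ell/18+O(\ell^2)$. Hence $x_+=\ell^2/324+O(\ell^3)$.

4. *The exponent seven is best possible* for analytic functions, although the method is described in [2] as having order eight. For $F(x)=x+x^4$, a step from $x$ near $0$ gives $y=x/3+O(x^4)$ and $z=x^4/9+O(x^7)$. By (2.20), $A=1+x^3/3+O(x^6)$. Thus the next iterate is $x^7/27+O(x^{10})$.

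## 3 Numerical examples

Table 1 lists approximate values obtained from (2.1) and (2.2). They are not used in the proofs.

**Table 1**

| $L/L_0$ | $\sigma$ | $\rho$ | $L_0r_A$ |
|---|---|---|---|
| 1 | 0.7358 | 0.7623 | 0.6667 |
| 1.5 | 0.6652 | 0.6815 | 0.5714 |
| 2 | 0.6252 | 0.6331 | 0.5000 |

**Example 3.1** Let $F(x)=\sin x$ on $\mathbb R$ and $x^*=0$, with $L_0=L=1$ as in [2]. The values reported in [2, Table 1] give the radius $0.0082$. With the same constants, Theorem 2.1 gives $0.7623$.

**Example 3.2** Let $F(x)=e^x-1$ on $[-1,1]$ and $x^*=0$. Then $L_0=e-1$ and $L=e<2L_0$. Theorem 2.1 gives a radius of about $0.391$. Here $r_A\approx0.325$, and the radius of [2] is below $0.098$.

**Example 3.3** Let $F(x)=x-x|x|/2$ on $(-1,1)$, so that $x^*=0$ and $L_0=L=1$. Newton's method has the two-cycle $\pm\frac23$, and from $x_0=0.76$ it leaves the domain in one step. From the same point, method (1.2) gives $y_0\approx-0.549$, $z_0\approx-0.645$ and $x_1\approx0.654$. It converges by Theorem 2.1.

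## 4 Conclusion

For real equations with $L_0\le L\le2L_0$, the largest convergence radius of method (1.2) guaranteed by (1.3) and (1.4) is exactly $\rho/L_0$. For all $L_0\le L$, the guaranteed real radius exceeds $r_A$. In both the real and the complex case, the center condition alone gives a larger ball than [2], together with a cubic error bound. We have not determined the optimal radius for $L>2L_0$ or for complex equations.

## References

1. Argyros, I.K.: Convergence and Applications of Newton-type Iterations. Springer (2008)
2. Argyros, I.K.; George, S.: Ball convergence theorems for eighth-order variants of Newton's method under weak conditions. Arab. J. Math. **4** (2015)
3. Argyros, I.K.; George, S.: Local convergence of Jarratt-type methods with less computation of inversion under weak conditions. Math. Model. Anal. **22**(2), 228–236 (2017)
4. Argyros, I.K.; George, S.; Erappa, S.M.: Ball convergence for an eighth order efficient method under weak conditions in Banach spaces. SeMA J. **74**(4), 513–521 (2017)
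5. Bate, I.; Senapati, K.; George, S.; et al.: Jarratt-type methods and their convergence analysis without using Taylor expansion. Appl. Math. Comput. **487**, 129112 (2025)
6. Bate, I.; Senapati, K.; George, S.; Argyros, I.K.; Argyros, M.I.: Convergence analysis of Jarratt-like methods for solving nonlinear equations for thrice-differentiable operators. AppliedMath **5**(2), 38 (2025)
7. Ferreira, O.P.: Local convergence of Newton's method under majorant condition. arXiv:1002.4534 (2010)
8. Jarratt, P.: Some fourth order multipoint iterative methods for solving equations. Math. Comp. **20**, 434–437 (1966)
9. Neta, B.; Chun, C.; Scott, M.: Basins of attraction for optimal eighth order methods to find simple roots of nonlinear equations. Appl. Math. Comput. **227**, 567–592 (2014)
10. Petković, M.S.; Neta, B.; Petković, L.D.; Džunić, J.: Multipoint Methods for Solving Nonlinear Equations. Elsevier, Amsterdam (2013)
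11. Rheinboldt, W.C.: An adaptive continuation process for solving systems of nonlinear equations. In: Mathematical Models and Numerical Methods, Banach Center Publ. **3**, pp. 129–142. Warsaw
12. ter Voert, L.; de Klerk, E.: Further analysis and extension of the higher-order Newton method of Ahmadi, Chaudhry, and Zhang. arXiv:2609.01001 (2026)
13. Traub, J.F.; Woźniakowski, H.: Convergence and complexity of Newton iteration for operator equations. J. ACM **26**, 250–258 (1979)
14. Wang, X.: Convergence of Newton's method and uniqueness of the solution of equations in Banach space. IMA J. Numer. Anal. **20**, 123–134 (2000)
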